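\documentclass[a4paper, 11pt]{article}

\usepackage{microtype}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,mathtools,amsthm,bm}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\tv}{d_\mathrm{TV}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\PROMISE}{\texttt{REALIZABLE}-\texttt{LEARN}}
\newcommand{\LEARN}{\texttt{LEARN}}
\newcommand{\SAT}{\texttt{3SAT-5}}
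\newcommand{\bD}{\bm{D}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\allowdisplaybreaks

\title{Optimal Inapproximability of Parameter-Bounded Bayes Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every distribution over $n$ Boolean variables has a Bayes net with $2^n-1$ parameters, and the aim of structure learning is to find a much smaller one.
Bhattacharyya, Choo, Gayen, and Myrisiotis (2024) proved that finding a Bayes net with at most $p$ parameters is $\NP$-hard even if one is promised to exist.
They conjectured that the hardness survives when $\alpha \cdot p$ parameters are allowed, for some constant $\alpha>1$.
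We prove that it survives for $\alpha = 2^{(1-\eps)n}$, for every constant $\eps>0$.
This holds when the promised Bayes net has constant in-degree, so that $p=\cO(n)$, when the output only has to be within total variation distance $1-n^{-\Omega(1)}$ of the input, and when the learner has a succinct description, samples, an independence oracle, and an inference oracle.
We also show that the exponent cannot be raised to $n-o(n)$ in this setting: if $p=\cO(n)$, then a polynomial time algorithm with an independence oracle finds a structure with $2^{(1-\Omega(1))n}$ parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian network \cite{pearl}, or Bayes net, describes a joint distribution by a directed acyclic graph (DAG) on the variables and, for each variable, a table of its conditional probabilities given its parents.
A Boolean variable with $d$ parents needs a table of $2^d$ numbers, which are called \emph{parameters}.
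How many parameters a distribution needs depends on the order in which the variables are listed.
For example, let $X_1,X_2,X_3$ be independent fair bits, and let
\[
X_4 = X_1\oplus X_2, \qquad X_5 = X_3 \oplus X_4 .
\]
In the order $X_1,\ldots,X_5$, we use $1+1+1+4+4=11$ parameters.
If $X_4$ is postponed to the end, then $X_5$ needs all of $X_1,X_2,X_3$ as parents, and the count rises to $15$: two short parity constraints have merged into a longer one.
For a long chain of partial parities, the same mistake turns a linear number of parameters into an exponential one.

Finding the smallest Bayes net is intractable.
Chickering, Heckerman, and Meek \cite{chm} considered a distribution $\bbP$ that is presented as a marginal of a Bayes net with hidden variables.
They proved that it is $\NP$-hard to decide whether some Bayes net on the observed variables represents $\bbP$ with at most $p$ parameters, a problem they named \LEARN.
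Bhattacharyya, Choo, Gayen, and Myrisiotis \cite{bcgm} deduced that the search problem \PROMISE, in which such a Bayes net is promised to exist, is $\NP$-hard too.

These results concern the exact optimum.
They are compatible with an efficient algorithm that always comes within a factor of two, and \cite{bcgm} left hardness for some constant factor $\alpha>1$ as a conjecture.
They are also compatible with an efficient algorithm that tolerates a small statistical error.
Such an algorithm would face no shortage of data, because a number of samples nearly linear in $p$ suffices to find a $p$-parameter Bayes net that is close to $\bbP$ in total variation (TV) distance, if exponential time is allowed \cite{bcd,bcgm}.
This leads to the question that we study.
\begin{quote}
Suppose that $\bbP$ has a Bayes net with $\cO(n)$ parameters.
How far below the trivial $2^n-1$ parameters can a polynomial time algorithm get, if it only has to approximate $\bbP$?
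\end{quote}

\subsection{Our Contributions}

We show that an efficient algorithm can save a constant fraction of the exponent, and that this fraction must tend to zero as the constant in $\cO(n)$ grows.
All variables are Boolean unless we say otherwise.

\paragraph{Contribution 1.}

Our main result is a gap version of \LEARN.

\begin{restatable}{theorem}{gapthm}
\label{thm:gap}
For every $\eps\in(0,1)$ there are $d\in\N$ and $c>0$ for which the following holds.
Given a distribution $\bbP$ over $n$ Boolean variables, presented as a marginal of a Bayes net of constant in-degree, it is $\NP$-hard to distinguish between these two cases.
\begin{itemize}
\item \emph{YES:} $\bbP$ is represented by a Bayes net of in-degree at most $d$, and so with at most $2^d n$ parameters.
\item \emph{NO:} Every Bayes net whose distribution $\bbQ$ satisfies $\tv(\bbP,\bbQ)\le 1-n^{-c}$ has at least $cn$ nodes with more than $(1-\eps)n$ parents, and so has more than $2^{(1-\eps)n}$ parameters.
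\end{itemize}
This remains true given an independence oracle and an inference oracle for $\bbP$.
\end{restatable}

For the search problem, we ask the learner to output only a DAG.
This makes its task easier, and it ensures that the hardness is not caused by the time needed to write down large tables.

\begin{definition}[The $(\alpha,\tau)$-\PROMISE\ problem]
The input is a distribution $\bbP$ over $n$ variables, presented as above, and a number $p\in\N$.
It is promised that some Bayes net with at most $p$ parameters represents $\bbP$.
The task is to output a DAG $\cG$ with at most $\alpha\cdot p$ parameters such that some Bayes net on $\cG$ has a distribution $\bbQ$ with $\tv(\bbP,\bbQ)\le\tau$.
\end{definition}

\begin{restatable}{theorem}{searchthm}
\label{thm:search}
For every $\eps\in(0,1)$ there are $d\in\N$ and $c>0$ such that $(2^{(1-\eps)n},\,1-n^{-c})$-\PROMISE\ is $\NP$-hard.
This holds even if $p=2^dn$, the promised Bayes net has in-degree at most $d$, and both oracles are available.
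Unless $\NP=\mathsf{RP}$, no randomized polynomial time algorithm solves this problem with probability $2/3$, even if it can also draw samples from $\bbP$.
\end{restatable}

The hardness theorem of \cite{bcgm} corresponds to $\alpha=1$ and $\tau=0$, and their conjecture to a constant $\alpha>1$ and $\tau=0$.
Theorem~\ref{thm:search} implies both.
It also shows that, unless $\NP=\mathsf{RP}$, the learners of \cite{bcd,bcgm} have no polynomial time counterpart, even with far weaker guarantees on size and accuracy.

\begin{remark}
Theorem~\ref{thm:gap} separates at most $dn$ edges from at least $c(1-\eps)n^2$ edges.
Hence the least number of edges in a Bayes net for $\bbP$, which is the objective of the sparsest permutation method \cite{ru}, is $\NP$-hard to approximate within a factor $\Omega(n)$.
The theorem also holds over any fixed alphabet $\Sigma\supseteq\{0,1\}$, with a gap between $\cO(n)$ and $|\Sigma|^{(1-\eps)n}$ parameters.
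Indeed, $\bbP$ is supported on $\{0,1\}^n$, so moving the mass of the other symbols to $0$ in each table of $\bbQ$ does not increase $\tv(\bbP,\bbQ)$.
\end{remark}

\paragraph{Contribution 2.}

The constant $d$ above depends on $\eps$.
A simple algorithm shows that this is unavoidable.

\begin{restatable}{theorem}{upperthm}
\label{thm:upper}
Let $C\ge1$ be an integer, and suppose that a distribution $\bbP$ over $n$ Boolean variables is represented by a Bayes net with at most $Cn$ parameters.
With an independence oracle, one can find in time $n^{\cO(C)}$ a DAG $\cG$ such that $\bbP$ is Markov with respect to $\cG$ and the number of parameters of $\cG$ is at most
\[
2^{\left(1-\frac{1}{8C+2}\right)n}+16^C n .
\]
\end{restatable}

\subsection{Paper Outline}

Section~\ref{sec:preliminaries} collects definitions, the known results that we use, and related work.
Section~\ref{sec:overview} explains the ideas informally.
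Theorems~\ref{thm:gap} and~\ref{thm:search} are proved in Section~\ref{sec:hard}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.
Section~\ref{sec:conclusion} poses an open problem.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and logarithms are natural.
Variables are capital letters, their values are lower case letters, and sets of variables are in boldface.
The TV distance is $\tv(\bbP,\bbQ)=\max_A(\bbP(A)-\bbQ(A))$, where $A$ ranges over events.
Bits are elements of $\F$, and the \emph{weight} of a vector is its number of nonzero entries.

Let $V\subseteq\F^{\bD}$ be a linear space of assignments to a set $\bD$ of variables, and let $\bF$ be any set of variables.
We write $V|_{\bF}$ for the projection of $V$ onto $\bF\cap\bD$, and $V^\perp$ for the space of linear forms that vanish on $V$.
The forms in $V^\perp$ that involve only variables of $\bF$ make up the space $V^\perp[\bF]$, which is the annihilator of $V|_{\bF}$.
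Thus, whenever $V\subseteq W$,
\begin{equation}
\label{eq:duality}
\dim W|_{\bF}-\dim V|_{\bF}=\dim V^\perp[\bF]-\dim W^\perp[\bF].
\end{equation}

\subsection{Graph-Theoretical Notions}

Let $\cG$ be a DAG on a set $\bX$ of Boolean variables.
The parents of $X$ are denoted by $\Pa(X)$ and their values by $\pa(X)$.
The \emph{family} of $X$ is $\{X\}\cup\Pa(X)$.
A Bayes net on $\cG$ consists of tables $\bbQ(x_X\mid\pa(X))$, and it \emph{represents} the distribution
\[
\bbQ(\bx)=\prod_{X\in\bX}\bbQ(x_X\mid\pa(X)).
\]
The number of parameters of the Bayes net, or of $\cG$, is $\sum_X2^{|\Pa(X)|}$.
A distribution is \emph{Markov with respect to $\cG$} if some Bayes net on $\cG$ represents it.
Equivalently, in a topological order of $\cG$, each variable is independent of its other predecessors given its parents \cite{pearl}.

A \emph{prefix} is an initial segment $\bS$ of a topological order.
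It contains the families of all its members, and the marginal of $\bbQ$ on $\bS$ is $\prod_{X\in\bS}\bbQ(x_X\mid\pa(X))$.

\subsection{Some Problems of Interest}

A \SAT\ formula is a CNF formula in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses.
We reduce from the following consequence of the PCP theorem.

\begin{theorem}[\cite{feige}]
\label{thm:feige}
There is a constant $\delta_0\in(0,1)$ such that it is $\NP$-hard to distinguish satisfiable \SAT\ formulas from those in which every assignment falsifies at least a $\delta_0$ fraction of the clauses.
\end{theorem}

An \emph{independence oracle} for $\bbP$ tells whether $X\ind X'\mid\bZ$, for any variables $X,X'$ and any set $\bZ$ of other variables.
An \emph{inference oracle} returns $\bbP(\bZ=\bz)$ for any $\bZ$ and $\bz$.
The inference and information oracles of \cite{chm} accept only a constant number of variables, so our inference oracle subsumes them.
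To prove hardness in the presence of oracles, we answer all queries about our instances in polynomial time.

\subsection{Walks on Expanders}

The \emph{spectral parameter} of a regular graph is the second largest absolute value of an eigenvalue of its random walk matrix.

\begin{theorem}[\cite{gg}; see {\cite[Section 8]{hlw}}]
\label{thm:expander}
There is a constant $D$ such that, for every perfect square $N$, one can compute in time polynomial in $N$ permutations $g_1,\ldots,g_D$ of $[N]$ with the following property.
The lists $g_1(v),\ldots,g_D(v)$ are the neighbor lists of an undirected multigraph with spectral parameter at most $1/2$.
\end{theorem}

One can take the sixth power of the Margulis--Gabber--Galil graph, which is given by eight permutations and has spectral parameter at most $5\sqrt2/8$.

\begin{theorem}[\cite{aks}; see {\cite[Theorem 4.17]{vadhan}}]
\label{thm:walk}
Let $O$ contain a fraction $a$ of the vertices of a regular graph with spectral parameter at most $1/2$.
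A random walk $v_1,\ldots,v_h$ with a uniformly random start avoids $O$ with probability at most $(1-a/2)^h\le e^{-ah/2}$.
\end{theorem}

\subsection{Other Related Work}

The closest earlier results are those of \cite{chm,bcgm}, which we discussed above.
Before them, Bouckaert \cite{bouckaert} proved the hardness of finding the simplest model consistent with an independence oracle, and Chickering \cite{chickering} that of maximizing a Bayesian score.

Dasgupta \cite{dasgupta} shows that the maximum likelihood polytree is hard to approximate within some constant factor.
Approximation in the score-based setting is studied by Kundu, Parviainen, and Saurabh \cite{kps} for DAGs, and by Harviainen, Sommer, and Sorge \cite{hss} for polytrees.
In those two papers the input is a table of local scores, and no distribution is promised to have a small Bayes net.

Abbeel, Koller, and Ng \cite{akn} learn positive distributions with bounded-degree factor graphs in polynomial time.
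Their output is a factor graph, so they do not need to order the variables.

Our proof borrows several ideas.
Placing small codes on the vertices of an expander is the method of Tanner \cite{tanner} and of Sipser and Spielman \cite{ss}.
Stopping sets, and their closure under unions, come from the analysis of erasure decoding \cite{dptru}.
Letting a few variables select one of many Bayes nets is a form of context-specific independence \cite{bfgk}, and it has been used for sample complexity lower bounds in \cite{cdks,bcy}.
Finally, Lemma~\ref{lem:vectors} is a crude, approximate form of known bounds on sums of vectors that contain many orthogonal pairs \cite{konyagin,ak}.

\section{Technical Overview}
\label{sec:overview}

This section is informal, and the proofs do not depend on it.

\subsection{\texorpdfstring{$\NP$}{NP}-Hardness of Approximation}

We look for a prefix $\bS$ on which $\bbP$ obeys $\Omega(n)$ parity constraints that cannot be seen without reading almost all the variables.
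We will arrange that every order has such a prefix, unless the order reveals a good assignment to a given formula.

Take many copies of the formula, and create a variable for each literal in each copy.
These variables play two roles.
In one role, the three literals of a clause hold the same random bit, called a \emph{secret}.
In the other, the two literals of a formula variable form a \emph{lock}, whose sum is a parity of constantly many secrets.
A satisfying assignment gives a good order: list the true literals first, which reveals all the secrets, and then compute the false literals from the locks.

If the formula is far from satisfiable, delete variables from the end of any order until a small constant fraction of the secrets is lost.
Many locks must still have both their literals, for otherwise the remaining literals would give a good assignment.
These locks outnumber the lost secrets, so $\Omega(n)$ independent combinations of them do not involve any lost secret.
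We wire the locks to the secrets along expander walks.
This forces all such combinations, apart from those in one small subspace, to use many locks.

Long parities alone cannot give in-degree close to $n$, because the words of a binary linear code have average weight at most $n/2$.
To get past this, we let $\cO(\log n)$ observed \emph{seed} bits choose the coefficients of the parities, as well as the role played by each copy.
The DAG is the same for all seeds.
We show that a fixed set that omits a constant fraction of the variables contains none of the long parities, for almost every seed.

It remains to turn this into a bound on the TV distance.
For each node, consider the advantage of its table over a fair coin on a sample from $\bbP$.
A Bayes net can overlap with $\bbP$ only where these advantages add up to $\Omega(n)$.
Two advantages are almost uncorrelated if the two families together omit a constant fraction of the variables, and there is such a pair among any $\lceil4/\eps\rceil$ nodes of in-degree at most $(1-\eps)n$.
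This makes the sum $o(n)$ with high probability.

\subsection{Saving a Constant Fraction of the Exponent}

In a Bayes net with $\cO(n)$ parameters, half of the nodes have Markov blankets of constant size, and we can find such blankets by exhaustive search.
A constant fraction of these nodes can be placed last, with their blankets as parents.
A complete DAG takes care of the others.

\section{\PROMISE\ is \texorpdfstring{$\NP$}{NP}-hard to Approximate}
\label{sec:hard}

Fix $\eps\in(0,1)$.
In this section, constants and asymptotic notation depend only on $\eps$.
Let
\[
\delta=\delta_0/4,\qquad \kappa=\delta/1000,\qquad t=\lceil4/\eps\rceil,\qquad \eta=t^{-2}.
\]
For an integer $R$, put
\[
L=R^2,\qquad \Delta=R^3,\qquad \gamma=R^{-7},\qquad \mu=\frac{\kappa}{8(L+1)}.
\]
Since $\mu$ has order $R^{-2}$, we can fix $R$ so large that
\begin{equation}
\label{eq:constants}
\begin{gathered}
\gamma\le\kappa,\qquad \eta R\ge32,\qquad \mu\ge2R^{-3},\\
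e^{-\mu\Delta/2}\le\gamma,\qquad e^{-\eta R/16}\le\gamma,\qquad \frac{\log(eR^4)}{R}\le\frac{\kappa}{128}.
\end{gathered}
\end{equation}
Finally, fix a multiple $k$ of $RD^\Delta$ with $e^{-\kappa k/128}\le1/4$, where $D$ is from Theorem~\ref{thm:expander}.

\subsection{The Construction}

\paragraph{The formula.}

Let $\psi$ be a \SAT\ formula with $m$ clauses.
By taking disjoint copies, we may assume that $m$ exceeds any given constant.
Let $M=\lceil\sqrt m\rceil^2\le4m$, $B=\lceil\sqrt{\log m}\rceil^2$, and $N=BM$.
We call the elements of $[N]$ \emph{sites} and divide them into $B$ \emph{blocks} of size $M$.

Each site $v$ has a formula variable $z_v$.
In each block we write a copy of $\psi$ on the variables of that block, leaving some of them unused, and we assign its clauses to distinct sites of the block.
The clause at site $w$, if there is one, is $C_w$.
Let $\varphi$ be the conjunction of all these clauses.
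If $\psi$ is satisfiable, then so is $\varphi$.
In the other case of Theorem~\ref{thm:feige}, every assignment falsifies at least $\delta_0mB\ge\delta N$ clauses of $\varphi$.

A clause shares variables with at most $12$ others.
We greedily color the clauses with colors from $[15]$ so that clauses of the same color have no variable in common.

\paragraph{The variables.}

The set $\bD$ of \emph{data variables} consists of
\begin{itemize}
\item $U_{\ell,i}$, for each of the $2N$ literals $\ell$ and each $i\in[k]$;
\item $Y_{w,j}$, for each site $w$ and each $j\in[Lk]$.
\end{itemize}
In addition, every block has $s=4k+k^2\Delta+Lk(k\Delta+1)$ \emph{seed variables}.
We read their values as
\begin{itemize}
\item a \emph{mode} $\chi_i\in\{0,\ldots,15\}$ and a vector $a_i\in\F^{[k]\times[\Delta]}$, for each $i\in[k]$;
\item a \emph{type}, either \emph{long} or \emph{short}, and a vector $b_j\in\F^{[k]\times[\Delta]}$, for each $j\in[Lk]$.
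\end{itemize}
All the sites in a block use the modes, types, and vectors of that block.
A \emph{seed} $\sigma$ is an assignment to all $sB$ seed variables.
The set $\bX$ of all variables has size $n=sB+(L+2)Nk$.
Note that $B=\Theta(\log n)$, so there are polynomially many seeds, and that $sB\le Nk$ for large $m$.

\paragraph{Secrets.}

Each site $w$ has at most $(L+1)k$ \emph{secrets}.
A secret $H$ has a fixed list of data variables, called its \emph{carriers}.
The seed determines whether $H$ is \emph{active}, and also its \emph{column} $\col(H)\in\F^{[k]\times[\Delta]}$.
There are two kinds of secrets.
\begin{itemize}
\item If $C_w$ exists, then for each $i\in[k]$ there is a \emph{clause secret} $H_{w,i}$.
Its carriers are the three variables $U_{\ell,i}$ with $\ell\in C_w$.
It is active if $\chi_i$ is the color of $C_w$, and its column is $a_i$.
\item Each $Y_{w,j}$ is a secret and is its own only carrier.
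It is always active.
If $j$ is long, its column is $b_j$.
If $j$ is short, its column is $b_j$ with all entries outside $[k]\times[R]$ set to zero.
\end{itemize}
Distinct secrets at the same site are governed by disjoint sets of seed variables.
In a linear expression, a secret stands for its first carrier.

\paragraph{Locks.}

A \emph{lock} is a pair $(v,i)\in[N]\times[k]$.
Its two variables are $U_{z_v,i}$ and $U_{\neg z_v,i}$, and it is \emph{active} if $\chi_i=0$ in the block of $v$.
By the choice of the coloring, the following holds for every seed:
\begin{equation}
\label{eq:disjoint}
\text{each data variable belongs to at most one active secret or active lock.}
\end{equation}

Since $N$ is a perfect square, Theorem~\ref{thm:expander} provides permutations $g_1,\ldots,g_D$ of the sites.
Assign a word in $[D]^\Delta$ to each $i\in[k]$, using all words equally often.
If $i$ has the word $(q_1,\ldots,q_\Delta)$, let $\pi_{i,r}=g_{q_r}\circ\cdots\circ g_{q_1}$.
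The \emph{walk} of the lock $(v,i)$ is $\pi_{i,1}(v),\ldots,\pi_{i,\Delta}(v)$.
The walk of a uniformly random lock is a random walk with a uniform start.
By Theorem~\ref{thm:walk}, for every set $O$ of at least $aN$ sites and every $h\in[\Delta]$,
\begin{equation}
\label{eq:hitting}
\left|\{(v,i):\pi_{i,1}(v),\ldots,\pi_{i,h}(v)\notin O\}\right|\le e^{-ah/2}Nk.
\end{equation}

\paragraph{The distribution.}

For a seed $\sigma$, let $V_\sigma\subseteq\F^{\bD}$ be the solution space of the following equations.
\begin{itemize}
\item[(E)] The three carriers of each active clause secret are equal.
\item[(L)] For each active lock $(v,i)$ we have $\lambda_{v,i}=0$, where
\[
\lambda_{v,i}=U_{z_v,i}+U_{\neg z_v,i}+\sum_{r=1}^{\Delta}\ \sum_{H\text{ active at }\pi_{i,r}(v)}\col(H)_{i,r}\,H .
\]
\end{itemize}
The distribution $\bbP$ chooses $\sigma$ uniformly, and then chooses the data uniformly from $V_\sigma$.

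\subsection{Small Bayes Nets and Oracles}

\begin{lemma}
\label{lem:access}
Given $\psi$, one can compute in polynomial time a Bayes net of constant in-degree whose marginal on $\bX$ is $\bbP$.
One can also sample from $\bbP$, and answer inference and independence queries about $\bbP$, in polynomial time.
\end{lemma}

\begin{proof}
Let the seed variables and the $Y_{w,j}$ be independent fair bits, and add a hidden fair bit for each clause secret.
Generate the variables $U_{\ell,i}$ next, with the positive literals first.
A carrier of an active clause secret copies the hidden bit of that secret.
The variable $U_{\neg z_v,i}$ of an active lock is computed from (L), with the hidden bits in place of the clause secrets.
Every other $U_{\ell,i}$ is a fair bit.
By \eqref{eq:disjoint} these rules do not conflict, and for each seed they generate the uniform distribution on $V_\sigma$.
Each rule reads constantly many variables, and all table entries lie in $\{0,\frac12,1\}$.
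This gives the Bayes net and an exact sampler.

Next, $\bbP$ is the average of $2^{sB}=n^{\cO(1)}$ uniform distributions on the affine spaces $\{\sigma\}\times V_\sigma$.
A marginal of such a distribution is a multiple of the indicator function of an affine space, and both can be found by Gaussian elimination.
Summing over $\sigma$ answers an inference query.
Finally, $X\ind X'\mid\bZ$ holds if and only if
\[
\sum_{x,x',\bz}\big(\bbP(x,x',\bz)\,\bbP(\bz)-\bbP(x,\bz)\,\bbP(x',\bz)\big)^2=0.
\]
Expand the square, and write each of the four marginals in a product as an average over seeds.
This gives $\cO(2^{4sB})$ terms.
After summation over $(x,x',\bz)$, each term is a known rational multiple of the size of an intersection of four explicit affine spaces.
So the whole sum can be computed exactly in polynomial time.
\end{proof}

\begin{lemma}
\label{lem:complete}
If $\varphi$ is satisfiable, then $\bbP$ is represented by a Bayes net on $\bX$ of in-degree at most $d=(\Delta+1)s+\Delta(L+1)k+11$.
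\end{lemma}

\begin{proof}
Fix a satisfying assignment, and choose a true literal $\ell(w)$ in each clause $C_w$.
List first the seed variables and the $Y_{w,j}$, as independent fair bits.
Then list the $U_{\ell,i}$ with $\ell$ true, and then those with $\ell$ false.
For $\ell\in\{z_v,\neg z_v\}$, generate $U_{\ell,i}$ as follows.
\begin{enumerate}
\item If it carries an active clause secret that has an earlier carrier, copy the earliest carrier.
\item If $\ell$ is false and the lock $(v,i)$ is active, solve $\lambda_{v,i}=0$ for $U_{\ell,i}$, using $U_{\ell(w),i'}$ in place of each active clause secret $H_{w,i'}$.
\item Otherwise, toss a fair coin.
\end{enumerate}
By \eqref{eq:disjoint}, exactly one rule applies.
For a fixed seed, the equations imposed by the first rule are equivalent to (E).
Given (E), those imposed by the second rule are equivalent to (L).
All other data variables are independent fair bits, so the data is uniform on $V_\sigma$.

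The rules read only earlier variables.
These are the seed variables of at most $\Delta+1$ blocks, at most $10$ variables $U_{\ell',i}$ for which $\ell'$ shares a clause with $\ell$, the other variable of the lock, and one carrier of each secret on the walk of $(v,i)$.
\end{proof}

\subsection{Parities That Are Hidden From Small Sets}
\label{sec:hidden}

For a set $\bS\subseteq\bX$ and an index $i\in[k]$, the assignment \emph{read from} $(\bS,i)$ makes $z_v$ true exactly when $U_{z_v,i}\in\bS$.
Call a node of a DAG \emph{wide} if it has more than $(1-\eps)n$ parents, and \emph{narrow} otherwise.
This subsection and the next one prove the following statement.

\begin{proposition}
\label{prop:sound}
Let $\cG$ be a DAG on $\bX$ with fewer than $\kappa Nk$ wide nodes, and fix a topological order of $\cG$.
Suppose that, for every prefix $\bS$ and every $i\in[k]$, the assignment read from $(\bS,i)$ falsifies at least $\delta N$ clauses of $\varphi$.
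Then every distribution $\bbQ$ that is Markov with respect to $\cG$ satisfies $\tv(\bbP,\bbQ)\ge1-n^{-\Omega(1)}$.
\end{proposition}

Fix such a DAG and order.
We say that a property of the seed holds \emph{with high probability} if it fails with probability $n^{-\Omega(1)}$.
We will use Hoeffding's inequality in the following form.
If each $\xi_w\in[0,1]$ depends only on the seed variables in the block of $w$, then $\sum_w\xi_w$ is a sum of $B$ independent terms in $[0,N/B]$.
Hence, for every constant $a>0$,
\begin{equation}
\label{eq:hoeffding}
\Pr\Big[\sum_w\xi_w<\E\sum_w\xi_w-aN\Big]\le e^{-2a^2B}=n^{-\Omega(1)}.
\end{equation}

A secret is \emph{lost from} a set $\bF\subseteq\bX$ if none of its carriers is in $\bF$.
A lock is \emph{intact in} $\bF$ if both its variables are in $\bF$.
Neither notion depends on the seed.

\begin{lemma}
\label{lem:prefix}
There is a prefix $\bS$ from which between $\kappa Nk$ and $2\kappa Nk$ secrets are lost, and in which at least $192\kappa Nk$ locks are intact.
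\end{lemma}

\begin{proof}
No secret is lost from $\bX$, and at least $LNk$ are lost from the empty set.
Let $\bS$ be the longest prefix from which at least $\kappa Nk$ secrets are lost.
A variable carries at most five secrets, so at most $\kappa Nk+5\le2\kappa Nk$ are lost from $\bS$.

Suppose that the assignment read from $(\bS,i)$ falsifies $C_w$ and that $H_{w,i}$ is not lost.
Then $U_{\ell,i}\in\bS$ for some false literal $\ell\in C_w$.
By the definition of the assignment, $\ell=\neg z_v$ for some $v$ with $U_{z_v,i}\in\bS$.
So the lock $(v,i)$ is intact.
Each lock arises in this way from at most five pairs $(w,i)$.
There are at least $\delta Nk$ falsified pairs, so at least $(\delta-2\kappa)Nk/5\ge192\kappa Nk$ locks are intact.
\end{proof}

From now on, $\bS$ is this prefix.
We next determine which parity constraints can be seen from a given set of variables.
For a vector $\theta\in\F^{[N]\times[k]}$ indexed by the locks, define its \emph{view} $\theta^w\in\F^{[k]\times[\Delta]}$ at a site $w$ by
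\[
\theta^w_{i,r}=\theta_{\pi_{i,r}^{-1}(w),\,i}.
\]
If $\theta$ is supported on active locks, put $\lambda_\theta=\sum_{v,i}\theta_{v,i}\lambda_{v,i}$.
Substituting $w=\pi_{i,r}(v)$ gives
\begin{equation}
\label{eq:combination}
\lambda_\theta=\sum_{v,i}\theta_{v,i}\left(U_{z_v,i}+U_{\neg z_v,i}\right)+\sum_w\ \sum_{H\text{ active at }w}\langle\theta^w,\col(H)\rangle\,H.
\end{equation}
Let $E_\sigma$ be the span of the forms that express (E).
Every form in $V_\sigma^\perp$ lies in $\lambda_\theta+E_\sigma$ for some $\theta$ supported on active locks.
This $\theta$ is unique and depends linearly on the form: by \eqref{eq:disjoint}, its entry at an active lock $(v,i)$ is the coefficient of $U_{z_v,i}$.

\begin{lemma}
\label{lem:forms}
Fix a seed, a set $\bF\subseteq\bX$, and a vector $\theta$ supported on active locks.
Then $\lambda_\theta+E_\sigma$ contains a form that involves only variables of $\bF$ if and only if
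\begin{itemize}
\item[(i)] every lock in the support of $\theta$ is intact in $\bF$, and
\item[(ii)] $\langle\theta^w,\col(H)\rangle=0$ for every site $w$ and every active secret $H$ at $w$ that is lost from $\bF$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:disjoint}, we can treat the active locks and the active secrets in \eqref{eq:combination} one at a time.
Adding a form from $E_\sigma$ does not change the coefficients on the variables of an active lock, which gives (i).
On the carriers of an active secret, it can replace the coefficients by any others with the same sum, and it can do nothing else.
These coefficients can be made to vanish outside $\bF$ exactly when their sum is zero or some carrier lies in $\bF$.
This gives (ii).
\end{proof}

For a given seed, call a site $w$ \emph{guarded} if, for every nonzero $y\in\F^{[k]\times[\Delta]}$ of weight at most $k/R$, some active secret $H$ at $w$ is lost from $\bS$ and has $\langle y,\col(H)\rangle=1$.

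\begin{lemma}
\label{lem:guarded}
With high probability, at least $2\mu N$ sites are guarded.
\end{lemma}

\begin{proof}
At least $\kappa Nk$ secrets are lost from $\bS$, and each site has at most $(L+1)k$ secrets.
So at least $\kappa N/(2(L+1))=4\mu N$ sites have at least $\kappa k/2$ lost secrets each.
Fix such a site and a nonzero vector $y$.
A clause secret at this site is active and has $\langle y,\col(H)\rangle=1$ with probability $\frac1{16}\cdot\frac12$.
For a secret $Y_{w,j}$, which is long with probability $\frac12$, the corresponding probability is at least $\frac14$.
These events are independent for distinct secrets at the site.

There are at most $(e\Delta R)^{k/R}=(eR^4)^{k/R}$ vectors of weight at most $k/R$.
By a union bound and \eqref{eq:constants}, the site fails to be guarded with probability at most
\[
(eR^4)^{k/R}\left(1-\tfrac1{32}\right)^{\kappa k/2}\le e^{\kappa k/128}\,e^{-\kappa k/64}\le\tfrac14 .
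\]
The expected number of guarded sites is therefore at least $3\mu N$, and \eqref{eq:hoeffding} applies.
\end{proof}

The \emph{load} of a set $T$ of locks at a site $w$ is the number of visits to $w$ made by the walks of $T$, counted with multiplicity.
The loads of $T$ add up to $\Delta|T|$.
If $T$ is the support of $\theta$, its load at $w$ is the weight of $\theta^w$.

\begin{definition}[Stopping sets]
For a given seed $\sigma$, a set of locks is a \emph{stopping set} if its load at every guarded site is either zero or greater than $k/R$.
It is \emph{small} if it has at most $\gamma Nk$ elements.
Let $T_\sigma$ be the union of all small stopping sets.
\end{definition}

\begin{lemma}
\label{lem:stopping}
If at least $2\mu N$ sites are guarded, then $|T_\sigma|\le\gamma Nk$.
\end{lemma}

\begin{proof}
Let $T$ be a stopping set with $|T|>\gamma Nk$, and let $O$ be the set of sites where its load is zero.
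All the walks of $T$ avoid $O$.
Since $e^{-\mu\Delta/2}\le\gamma$, inequality \eqref{eq:hitting} implies $|O|<\mu N$.
So more than $\mu N$ guarded sites have nonzero load, and each of them has load greater than $k/R$.
By \eqref{eq:constants},
\[
|T|>\frac{\mu Nk}{\Delta R}=\mu R^{-4}Nk\ge2\gamma Nk .
\]
Thus every stopping set with at most $2\gamma Nk$ elements is small.
A union of stopping sets is a stopping set, so the union of two small ones is small.
The lemma follows by induction.
\end{proof}

Let $W_\sigma\supseteq V_\sigma$ be the solution space of (E) together with the equations (L) for the active locks in $T_\sigma$ only.
The next two lemmas say that $W_\sigma$ is much larger than $V_\sigma$ on $\bS$, but that the two spaces agree on any fixed subset of $\bS$ that omits $\eta n$ variables of $\bX$.

\begin{lemma}
\label{lem:gap}
With high probability, $\dim W_\sigma|_{\bS}-\dim V_\sigma|_{\bS}\ge3\kappa Nk$.
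\end{lemma}

\begin{proof}
Each lock is active with probability $1/16$.
By Lemma~\ref{lem:prefix}, the expected number of active locks that are intact in $\bS$ is at least $12\kappa Nk$.
Apply \eqref{eq:hoeffding}, with $\xi_v$ equal to $1/k$ times the number of such locks $(v,i)$.
It shows that with high probability there are at least $6\kappa Nk$ of them.
By Lemmas~\ref{lem:guarded} and~\ref{lem:stopping}, we also have $|T_\sigma|\le\gamma Nk\le\kappa Nk$ with high probability.
Fix a seed with both properties.

Let $\Theta$ be the space of vectors $\theta$ that are supported on active intact locks outside $T_\sigma$ and satisfy condition (ii) of Lemma~\ref{lem:forms} for $\bS$.
That condition consists of at most $2\kappa Nk$ linear equations, so $\dim\Theta\ge(6-1-2)\kappa Nk$.
Consider the linear map that takes a form in $V_\sigma^\perp[\bS]$ to its vector $\theta$ and then sets the entries in $T_\sigma$ to zero.
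Its kernel is $W_\sigma^\perp[\bS]$, and its image contains $\Theta$ by Lemma~\ref{lem:forms}.
Now apply \eqref{eq:duality}.
\end{proof}

\begin{lemma}
\label{lem:invisible}
There is $\zeta=n^{-\Omega(1)}$ such that every fixed $\bF\subseteq\bS$ with $|\bF|\le(1-\eta)n$ satisfies
\[
\Pr_\sigma\big[V_\sigma|_{\bF}\ne W_\sigma|_{\bF}\big]\le\zeta .
\]
\end{lemma}

\begin{proof}
At least $\eta n\ge\eta LNk$ variables lie outside $\bF$, and at most $3Nk$ of them are not of the form $Y_{w,j}$.
Since $\eta L\ge6$, at least $\eta LNk/2$ of the $Y_{w,j}$ lie outside $\bF$.
So at least $\eta N/4$ sites $w$ have at least $\eta Lk/4$ variables $Y_{w,j}\notin\bF$ each.

Call a site $w$ \emph{blocking} if the columns of the short secrets $Y_{w,j}\notin\bF$ span $\F^{[k]\times[R]}$.
For a fixed nonzero $y\in\F^{[k]\times[R]}$, each $Y_{w,j}$ is short and has $\langle y,\col(Y_{w,j})\rangle=1$ with probability $1/4$, independently over $j$.
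So each of the sites found above fails to be blocking with probability at most
\[
2^{kR}(3/4)^{\eta Lk/4}\le e^{kR-\eta R^2k/16}\le e^{-kR}\le\tfrac14,
\]
where we used $\eta R\ge32$.
The expected number of blocking sites is at least $3\eta N/16$.
By \eqref{eq:hoeffding}, there are at least $\eta N/8$ of them, except with probability $\zeta=e^{-2(\eta/16)^2B}$.

Fix a seed with that many blocking sites.
Take any form in $V_\sigma^\perp[\bF]$, let $\theta$ be its vector, and let $T$ be the support of $\theta$.
We use condition (ii) of Lemma~\ref{lem:forms} twice.

First, at a blocking site $w$ the view $\theta^w$ vanishes on $[k]\times[R]$.
So the walks of $T$ avoid the blocking sites in their first $R$ positions.
By \eqref{eq:hitting} and \eqref{eq:constants}, $|T|\le e^{-\eta R/16}Nk\le\gamma Nk$.

Second, a secret that is lost from $\bS$ is also lost from $\bF$.
So at a guarded site $w$, the view $\theta^w$ is zero or has weight greater than $k/R$.

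Together, these say that $T$ is a small stopping set.
Hence $T\subseteq T_\sigma$, and the form lies in $W_\sigma^\perp$.
We have shown that $V_\sigma^\perp[\bF]=W_\sigma^\perp[\bF]$, and so $V_\sigma|_{\bF}=W_\sigma|_{\bF}$.
\end{proof}

\subsection{From Hidden Parities to TV Distance}

We need an elementary fact about vectors.

\begin{lemma}
\label{lem:vectors}
Let $t\ge2$, $\zeta\ge0$, and $\omega=\zeta+1/n\le1$.
Let $(f_i)$ be a family of at most $n$ vectors of norm at most $1$ in a real inner product space.
Suppose that among any $t$ members there are two whose inner product has absolute value at most $\zeta$.
Then $\left\|\sum_if_i\right\|\le2\omega^{2^{1-t}}n$.
\end{lemma}

\begin{proof}
For $t=2$, the squared norm is at most $n+\zeta n^2=\omega n^2$.
For $t>2$, let $J_i$ be the set of all $j\ne i$ with $|\langle f_i,f_j\rangle|>\zeta$.
The family indexed by $J_i$ satisfies the hypothesis with $t-1$, as we see by adding $f_i$ to any $t-1$ of its members.
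By induction,
\[
\Big\|\sum_if_i\Big\|^2\le\sum_i\Big(1+\zeta n+\Big\|\sum_{j\in J_i}f_j\Big\|\Big)\le\left(\omega+2\omega^{2^{2-t}}\right)n^2\le4\omega^{2^{2-t}}n^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Fix the tables of a Bayes net on $\cG$ that represents $\bbQ$.
For a seed $\sigma$, let $\bI_\sigma$ be the set of data variables in $\bS$ that are not linear functions, on $W_\sigma$, of the data variables before them.
Then $|\bI_\sigma|=\dim W_\sigma|_{\bS}$.
Under the uniform distribution on $W_\sigma$, each member of $\bI_\sigma$ is a fair bit that is independent of the data variables before it.

For $X\in\bS$ and an assignment $\bx$ to $\bX$ with seed $\sigma$, define
\[
f_X(\bx)=
\begin{cases}
2\,\bbQ(x_X\mid\pa(X))-1&\text{if }X\in\bI_\sigma,\\
0&\text{otherwise.}
\end{cases}
\]
These functions take values in $[-1,1]$.
Let $f$ be the sum of $f_X$ over the narrow nodes $X\in\bS$.

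\paragraph{Step 1: $f$ is usually small under $\bbP$.}

Let $X,X'\in\bS$, with $X$ before $X'$, and let $\bF\subseteq\bS$ be the union of their families.
Suppose that $|\bF|\le(1-\eta)n$.
We claim that $\E_{\bbP}[f_Xf_{X'}\mid\sigma]=0$ for every seed with $V_\sigma|_{\bF}=W_\sigma|_{\bF}$.

This is clear if $X'\notin\bI_\sigma$, so let $X'\in\bI_\sigma$.
Once $\sigma$ is fixed, $f_Xf_{X'}$ depends only on the data variables in $\bF$.
We may therefore take the expectation under the uniform distribution on $W_\sigma$.
Condition on all data variables before $X'$.
This fixes $f_X$ and $\pa(X')$, and it leaves $X'$ a fair bit.
The conditional mean of $f_{X'}$ is $\bbQ(0\mid\pa(X'))+\bbQ(1\mid\pa(X'))-1=0$, which proves the claim.
By Lemma~\ref{lem:invisible}, it follows that $|\E_{\bbP}[f_Xf_{X'}]|\le\zeta$.

Now take any $t$ narrow nodes of $\bS$.
The complements of their families in $\bX$ have at least $\eps n-1\ge\eps n/2$ elements each, so their sizes add up to at least $2n$.
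Their union has at most $n$ elements.
By the Bonferroni inequality, two of them share at least $n/\binom t2\ge\eta n$ elements, and the bound above applies to this pair.
Lemma~\ref{lem:vectors}, used in $L^2(\bbP)$, gives $\E_{\bbP}[f^2]\le n^{2-\Omega(1)}$.
Since $\kappa Nk=\Omega(n)$, Markov's inequality yields
\begin{equation}
\label{eq:small}
\bbP(f>\kappa Nk)\le n^{-\Omega(1)}.
\end{equation}

\paragraph{Step 2: an event that separates $\bbP$ from $\bbQ$.}

Call a point $\bx$ in the support of $\bbP$ \emph{typical} if $f(\bx)\le\kappa Nk$ and its seed satisfies the inequality of Lemma~\ref{lem:gap}.
Let $A$ be the event that the values of $\bS$ agree with those of some typical point.
By \eqref{eq:small} and Lemma~\ref{lem:gap}, $\bbP(A)\ge1-n^{-\Omega(1)}$.

Let $\bx$ be typical, with seed $\sigma$.
Because $\bS$ is a prefix,
\[
\bbQ(\bS=\bx_{\bS})
\le\prod_{X\in\bI_\sigma}\bbQ(x_X\mid\pa(X))
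=2^{-|\bI_\sigma|}\prod_{X\in\bI_\sigma}(1+f_X(\bx))
\le2^{-\dim W_\sigma|_{\bS}}\,(2e)^{\kappa Nk}.
\]
In the last step, we bounded $1+f_X$ by $2$ at the wide nodes, of which there are fewer than $\kappa Nk$, and by $e^{f_X}$ at the narrow nodes.
The typical points with seed $\sigma$ have at most $2^{\dim V_\sigma|_{\bS}}$ distinct restrictions to $\bS$.
Summing over these restrictions and over the seeds, we obtain
\[
\bbQ(A)\le2^{sB}\cdot2^{-3\kappa Nk}(2e)^{\kappa Nk}=n^{\cO(1)}\,(e/4)^{\kappa Nk}=2^{-\Omega(n)}.
\]
Hence $\tv(\bbP,\bbQ)\ge\bbP(A)-\bbQ(A)\ge1-n^{-\Omega(1)}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:search}}

Choose a positive constant $c\le\kappa/(L+3)$ so small that, for large $n$, the lower bound in Proposition~\ref{prop:sound} is strictly greater than $1-n^{-c}$.
Since $n\le(L+3)Nk$, we have $cn\le\kappa Nk$.

\gapthm*

\begin{proof}
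Map an instance $\psi$ of the problem in Theorem~\ref{thm:feige} to the distribution $\bbP$.
By Lemma~\ref{lem:access}, this takes polynomial time, and so does each oracle query.
If $\psi$ is satisfiable, Lemma~\ref{lem:complete} gives the YES case.
Otherwise, every assignment falsifies at least $\delta N$ clauses of $\varphi$.
By Proposition~\ref{prop:sound}, a Bayes net within TV distance $1-n^{-c}$ of $\bbP$ then has at least $\kappa Nk\ge cn$ wide nodes, which is the NO case.
\end{proof}

The reduction in \cite{bcgm} tests whether the output of the learner is correct.
We avoid such a test, which would be problematic for approximate outputs, by reading an assignment directly from the DAG.

\searchthm*

\begin{proof}
Carry out the construction with $\eps/2$ in place of $\eps$, and take the resulting $d$ and $c$.
Given a polynomial time algorithm \texttt{Learner} for the search problem, consider the following algorithm \texttt{Decoder}.
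\begin{quote}
On input $\psi$, construct $\bbP$ and run \texttt{Learner} on it with $p=2^dn$, answering its requests by Lemma~\ref{lem:access}.
Reject if it does not return a DAG on $\bX$ within its time bound.
Otherwise, sort the DAG topologically.
Accept if and only if, for some prefix $\bS$ and some $i\in[k]$, the assignment read from $(\bS,i)$ falsifies fewer than $\delta N$ clauses of $\varphi$.
\end{quote}
There are only $(n+1)k$ assignments to try, so \texttt{Decoder} runs in polynomial time.
If every assignment falsifies at least a $\delta_0$ fraction of the clauses of $\psi$, it always rejects.

If $\psi$ is satisfiable, the promise holds by Lemma~\ref{lem:complete}.
For large $n$, a correct output of \texttt{Learner} has at most $2^{(1-\eps)n}\cdot2^dn\le2^{(1-\eps/2)n}$ parameters, so none of its nodes has more than $(1-\eps/2)n$ parents.
It also supports a distribution within TV distance $1-n^{-c}$ of $\bbP$.
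Thus the conclusion of Proposition~\ref{prop:sound} fails, and so its hypothesis on the assignments must fail.
This means that \texttt{Decoder} accepts.

Therefore \texttt{Decoder} solves the problem in Theorem~\ref{thm:feige}.
If \texttt{Learner} is randomized, then \texttt{Decoder} has one-sided error at most $1/3$, which gives $\NP=\mathsf{RP}$.
\end{proof}

\section{Beating the Complete DAG}
\label{sec:upper}

A set $\bM\subseteq\bX\setminus\{X\}$ is a \emph{Markov blanket} of $X$ if $X\ind\bX\setminus(\bM\cup\{X\})\mid\bM$.
It need not be unique or minimal.

\begin{lemma}
\label{lem:blanket}
If $\bbP$ is represented by a Bayes net with at most $Cn$ parameters, then at least $n/2$ variables have a Markov blanket of size at most $4C$.
\end{lemma}

\begin{proof}
Let $\cH$ be the moral graph, in which two variables are adjacent if they lie in a common family.
Since $\binom{q+1}{2}\le2^q$ for every integer $q\ge0$, the graph $\cH$ has at most $Cn$ edges.
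Its average degree is at most $2C$, so at least $n/2$ vertices have degree at most $4C$.
For any $X$, the factorization of $\bbP$ splits into a function of $X$ and its neighbors in $\cH$, times a function that does not involve $X$.
So these neighbors form a Markov blanket of $X$.
\end{proof}

\upperthm*

\begin{proof}
We can test whether $\bM$ is a Markov blanket of $X$ with fewer than $n$ queries.
Indeed, if $Z_1,Z_2,\ldots$ are the remaining variables, then by the chain rule it is one exactly when $X\ind Z_j\mid\bM\cup\{Z_1,\ldots,Z_{j-1}\}$ for all $j$.
Consider the following algorithm, which runs in time $n^{\cO(C)}$.
\begin{quote}
For each $X$, search exhaustively for a Markov blanket $\bM(X)$ of size at most $4C$, and put $X$ in a pool if one is found.
For $j=1,2,\ldots$, until the pool is empty, choose $X_j$ from the pool and remove both $X_j$ and $\bM(X_j)$ from it.
Let $X_1,\ldots,X_r$ be the chosen variables.
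Output a complete DAG on all the other variables, followed by $X_1,\ldots,X_r$ in this order, with $\Pa(X_j)=\bM(X_j)$.
\end{quote}
The set $\bM(X_j)$ contains no $X_{j'}$ with $j'\ge j$, so the output is acyclic.
Given its parents, $X_j$ is independent of all other variables, and in particular of its other predecessors.
Each variable in the complete part has all its predecessors as parents.
Hence $\bbP$ is Markov with respect to the output.

By Lemma~\ref{lem:blanket}, the pool starts with at least $n/2$ variables.
Each step removes at most $4C+1$ of them, so $r\ge n/(8C+2)$.
The number of parameters is at most $2^{n-r}+r\,2^{4C}$, as required.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We showed that, unless $\mathsf{P}=\NP$, the promise of a Bayes net with linearly many parameters does not allow an efficient learner to guarantee $2^{(1-\eps)n}$ parameters for any universal $\eps>0$, even when the permitted TV error tends to one.
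This proves the conjecture of \cite{bcgm}, with a factor whose exponent is optimal up to $\eps n$.

Our in-degree bound $d$ is a very large function of $1/\eps$, while Theorem~\ref{thm:upper} only forces $d=\Omega(\log(1/\eps))$.
We have not tried to close this gap.
Our distributions also have deterministic relations, which the proof of Lemma~\ref{lem:complete} uses when it reads a secret from any one of its carriers.
This suggests the following problem.
\begin{quote}
Is the factor $2^{(1-\eps)n}$ still hard to achieve if all the table entries of the promised Bayes net are bounded away from $0$ and $1$ by a constant?
\end{quote}

\end{document}
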